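# The Statistical Price of the Stopping Tolerance in the Generalized SMO Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

The worst limiting classification risk of an SVM trained by the generalized SMO algorithm to a fixed tolerance $\tau\in(0,2)$ is determined. If $R^\star$ is the Bayes risk, the limiting risk is at most
$$R^\star+\frac{2\tau}{2+\tau}\cdot\frac{R^\star(1-2R^\star)}{1-R^\star}.$$
This bound is attained for the Gaussian kernel and for all Matérn kernels of Sobolev order $\sigma\ge3/2$. For $1<\sigma<3/2$ the worst excess risk has exact order $\tau^{1/(2\sigma-2)}$, and for $\sigma\le1$ it is zero.

## 1 Introduction.

The SMO algorithm (Platt, 1998) trains a support vector machine by changing two dual variables at a time. Keerthi and Gilbert (Keerthi and Gilbert, 2002) introduced a generalized version, GSMO, which may choose any pair that violates optimality by more than $\tau$. They proved that it stops; see also Takahashi and Nishi, 2005. They also noted that the final objective value is nearly optimal when $\tau$ is small. In practice, however, $\tau$ stays fixed as the sample grows, and the freedom in GSMO allows many different outputs. In this paper we ask how badly these outputs can classify.

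Exact SVM solutions are Bayes consistent (Steinwart, 2005). The closest work on inexact solutions converts the accuracy of a dual solver into primal accuracy, which is then added to a statistical error bound (Hush et al., 2006, List et al., 2007). At termination of GSMO the normalized duality gap is at most $\tau/2$. With the comparison inequality for the hinge loss (Zhang, 2004), this route bounds the limiting excess risk by $\tau/2$, whatever the kernel and the noise. It does not tell us whether any loss really occurs.

We replace that estimate by a sharp one, similar in form to the nearest neighbor bound of Cover and Hart (Cover and Hart, 1967). We also find that the answer changes at Sobolev orders 1 and 3/2. These orders are known in analysis: above the first, truncating a function can increase its norm (Musina and Nazarov, 2019), and at the second, truncation ceases to be bounded (Bourdaud and Meyer, 1991). The exponent between them comes from a positivity inequality for fractional Laplacians of order above one (Lemma 3), which appears to be new.

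Section 2 formulates the problem and states the results. Section 3 extracts a risk bound from the stopping condition. The upper bounds are proved in section 4 and the lower bounds in section 5. Section 6 extends the lower bounds to runs started at zero, and section 7 concludes.

## 2 The Stopping Tolerance and Its Price.

Let $(x_i,y_i)$, $i\ge1$, be independent samples from a distribution $P$ on $\mathbb R^d\times\{-1,1\}$. Let $K$ be a continuous kernel with $K(x,x)\le k_0^2$. Its reproducing kernel Hilbert space $H$, with norm $\|\cdot\|$, is assumed to be dense in $L^1(\mu)$ for every probability measure $\mu$. The dual problem for the first $m$ samples is
$$\min\ \tfrac12\|w\|^2-\sum_i\alpha_i\quad\text{s.t. }0\le\alpha_i\le C,\ \ \sum_iy_i\alpha_i=0,\qquad w=\sum_i\alpha_iy_iK(x_i,\cdot).$$
Fix any sequence $C=C_m$ with
$$C_m\to0,\qquad\lambda:=1/(mC_m)\to0.$$

Let $0<\tau<2$, $a=1-\tau/2$ and $b=1+\tau/2$. GSMO stops exactly when there is a threshold $\beta$ such that $g=w-\beta$ satisfies
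$$\alpha_i<C\ \Rightarrow\ y_ig(x_i)\ge a,\qquad\alpha_i>0\ \Rightarrow\ y_ig(x_i)\le b.\tag{1}$$
This is condition (4) of Keerthi and Gilbert, 2002. We call such a $g$ *$\tau$-optimal*. Since GSMO may start at any feasible point, these are precisely its possible outputs. (For $\tau\ge2$ it would stop at $\alpha=0$.)

Let $R(g)$ be the error probability of $\operatorname{sign}g$, with $\operatorname{sign}0=1$, and put
$$\mathcal E_m=\sup\{R(g)-R^\star:\ g\text{ is }\tau\text{-optimal}\}.$$
Let $y^\star(x)$ be a Bayes label, $r(x)=P(y\ne y^\star(x)\mid x)$ and $\delta=1-2r$. Define
$$B(P)=E\,\frac{r\delta}{1-r}\ \le\ \frac{R^\star(1-2R^\star)}{1-R^\star}\ \le\ 3-2\sqrt2 .$$
The first inequality follows from concavity and is an equality when $r$ is constant. The *price* $\Pi_K(\tau)$ is the smallest constant such that, for every $P$,
$$\limsup_{m\to\infty}\mathcal E_m\le\Pi_K(\tau)\,B(P)\quad\text{almost surely.}$$

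**Theorem 1.** For every kernel as above, $\Pi_K(\tau)\le2\tau/(2+\tau)$. ■

We call $K$ *radial with spectrum $S$* if $K(x,x')=k(x-x')$ and $\hat k(\omega)=S(|\omega|)$, where $S$ is positive, bounded and nonincreasing. Then
$$\|v\|^2=(2\pi)^{-d}\int|\hat v(\omega)|^2/S(|\omega|)\,d\omega .$$
Such kernels satisfy the density assumption, since $H$ contains all band-limited Schwartz functions. The *Matérn kernel of order* $\sigma>d/2$ has $S(t)=(1+t^2)^{-\sigma}$ and $H=H^\sigma(\mathbb R^d)$. Up to a constant factor, the Laplace kernel $e^{-|x-x'|}$ is the case $\sigma=(d+1)/2$.

**Theorem 2.** Let $K$ be radial with $\int_0^\infty t^2S(t)\,dt<\infty$, or let $K$ be the Matérn kernel of order $3/2$. Then $\Pi_K(\tau)=2\tau/(2+\tau)$. ■

This covers the Gaussian kernel, the Laplace kernel for $d\ge2$, and every radial kernel in the above sense for $d\ge3$. The remaining Matérn kernels behave differently.

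**Theorem 3.** Let $K$ be the Matérn kernel of order $\sigma$. (a) If $\sigma\le1$, then $\Pi_K(\tau)=0$. (b) If $1<\sigma<3/2$, then
$$\frac15\Big(\frac{\tau}{12}\Big)^{1/(2\sigma-2)}\le\Pi_K(\tau)\le4\Big(\frac\tau2\Big)^{1/(2\sigma-2)}.\qquad■$$

The lower bounds will be proved with any prescribed constant $r\in(0,1/2)$. Hence the bound in the abstract is attained at every such value of $R^\star$.

## 3 Consequences of the Stopping Condition.

Put $\theta_i=\alpha_i/C$. For all $v\in H$ and $c\in\mathbb R$, feasibility gives
$$\lambda\langle w,v\rangle=\frac1m\sum_i\theta_iy_i\,(v(x_i)+c).\tag{2}$$
If the sample has only one label, then $w=0$, and we may take $|\beta|=1$ without changing the classifier. We adopt this convention. Define
$$\mathcal G_m=\{w-\beta:\ \lambda\|w\|^2\le2,\ |\beta|\le2+k_0\sqrt{2/\lambda}\}.$$

**Lemma 1.** (a) Every $\tau$-optimal $g$ lies in $\mathcal G_m$. (b) Let $\Phi(t,x,y)$ be $L$-Lipschitz in $t$, with $|\Phi(0,x,y)|\le L$. Then
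$$Z_m=\sup_{g\in\mathcal G_m}\Big|\frac1m\sum_i\Phi(g(x_i),x_i,y_i)-E\,\Phi(g(x),x,y)\Big|$$
satisfies $EZ_m=O(L\sqrt{C_m})$, uniformly in $P$ and $\Phi$. For fixed $P$ and fixed bounded $\Phi$, $Z_m\to0$ almost surely. ■

**Proof.** Taking $v=w$ and $c=-\beta$ in (2) gives $\lambda\|w\|^2\le b$. Suppose both labels occur. If $g>b$ at all sample points, (1) forces $\alpha_i=0$ on positive examples and $\alpha_i=C$ on negative ones, which is infeasible. Likewise $g<-b$ cannot hold at all sample points. Since $|w|\le k_0\|w\|$, (a) follows.

The Rademacher average of $\mathcal G_m$ is $O((m\lambda)^{-1/2})=O(\sqrt{C_m})$. Symmetrization and contraction give the bound on $EZ_m$ (see Bartlett and Mendelson, 2002). The bounded differences inequality and the Borel–Cantelli lemma give the last claim. ■

The upper bounds come from substituting nonlinear functions of $g$ into (2). Call an odd, nondecreasing, smooth function $\psi$ *admissible* if, for all $w\in H$ and $\beta\in\mathbb R$, the function $v=\psi(w-\beta)-\psi(-\beta)$ lies in $H$ and $\langle w,v\rangle\ge0$.

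**Lemma 2.** Let $0<a'<a$ and $b<b'<2$. If $\psi$ is admissible and $\psi(b')>0$, then
$$\Pi_K(\tau)\le1-\psi(a')/\psi(b').\qquad■$$

**Proof.** All $o(1)$ terms below are almost sure and uniform over $\tau$-optimal $g$. Define functions of $x$ by
$$T=\frac{r\psi(a')+\delta\psi(b')}{1-r},\qquad M=(\psi(b')-\psi(a'))\frac{r\delta}{1-r}.$$
Since $r+\delta=1-r$, we have $\psi(a')\le T\le\psi(b')$ and
$$M=\delta\,(\psi(b')-T)=r\,(T-\psi(a')).\tag{3}$$

Write $u_i=y_ig(x_i)$ and $z_i=y_iy^\star(x_i)T(x_i)$. Admissibility and (2) give $\sum_i\theta_i\psi(u_i)\ge0$. Let $\bar\psi$ be $\psi$ with its argument clipped to $[-2,2]$. The inequality remains true for $\bar\psi$, because $\theta_i=0$ when $u_i>2$. For any $v\in H$, (2) also gives
$$\Big|\frac1m\sum_i\theta_iz_i\Big|\le\sqrt{2\lambda}\,\|v\|+\frac1m\sum_i|v-y^\star T|(x_i).$$
By density of $H$ and the law of large numbers, the left side is $o(1)$. Thus
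$$\frac1m\sum_i\theta_i(\bar\psi(u_i)-z_i)\ge-o(1).\tag{4}$$

Let $\theta^-(u)$ equal 1 for $u\le a'$ and 0 for $u\ge a$. Let $\theta^+(u)$ equal 1 for $u\le b$ and 0 for $u\ge b'$. Interpolate both linearly. By (1), $\theta^-(u_i)\le\theta_i\le\theta^+(u_i)$. For $z$ in a bounded range, the function
$$\Phi(u,z)=\max\{\theta\,(\bar\psi(u)-z):\ \theta^-(u)\le\theta\le\theta^+(u)\}$$
is bounded and uniformly Lipschitz in $u$. So (4) and Lemma 1 yield
$$E\,\Phi(yg(x),\,yy^\star(x)T(x))\ge-o(1).\tag{5}$$

Fix $x$ and put $G=y^\star(x)g(x)$. The conditional expectation in (5) equals $\rho\,(\bar\psi(G)-T)$. Here $\rho=(1-r)\theta'-r\theta''$, where $\theta'$ and $\theta''$ are the maximizers for the labels $y^\star$ and $-y^\star$. There are three cases.

*Case 1.* $G\le a'$. Then $\theta'=1$, so $\rho\ge\delta$. The conditional expectation is at most 0. If $G\le0$, it is at most $-\delta T=M-\delta\psi(b')$.

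*Case 2.* $a'<G<b'$. Then $\theta''=1$, so $-r\le\rho\le\delta$. By (3), the conditional expectation is at most $M$.

*Case 3.* $G\ge b'$. Then $\rho=-r$, and the conditional expectation is at most 0.

Hence (5) gives $\psi(b')\,E[\delta\,1_{G\le0}]\le EM+o(1)$. Finally, $R(g)-R^\star\le E[\delta\,1_{G\le0}]$. ■

## 4 Proof of the Upper Bounds.

The identity function is admissible for every kernel. Letting $a'\to a$ and $b'\to b$ in Lemma 2 gives $\Pi_K(\tau)\le1-a/b$, which is Theorem 1.

Now let $K$ be a Matérn kernel. We use the standard composition theorem (Runst and Sickel, 1996, chapter 5): if $\sigma>d/2$ and $\chi$ is smooth with $\chi(0)=0$, then $v\mapsto\chi(v)$ maps $H^\sigma$ continuously into itself.

By the *form with symbol* $A(\omega)$ we mean $(2\pi)^{-d}\int A\,\hat v_1\overline{\hat v_2}$. If $\chi$ is also nondecreasing, we have the classical Markov property:

(M) For $t\ge0$ and $0<s\le1$, the form with symbol $(t+|\omega|^2)^s$ is nonnegative on $(v,\chi(v))$.

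For $s=1$ this is immediate. For $s<1$ the symbol is a positive mixture of the symbols $1-e^{-u(t+|\omega|^2)}$, $u>0$. With $p_u$ the heat kernel, their forms are
$$(1-e^{-ut})\int v\chi(v)+\frac{e^{-ut}}2\iint p_u(x-x')\,[v(x)-v(x')]\,[\chi(v(x))-\chi(v(x'))]\ \ge0.$$

If $\sigma\le1$, (M) makes every odd, nondecreasing, smooth $\psi$ admissible. Choosing $\psi=1$ on $[a',\infty)$ proves Theorem 3(a). For $\sigma>1$ the Markov property fails, and the following lemma replaces it.

**Lemma 3.** Let $1<\sigma<3/2$. Let $\chi$ be smooth and nondecreasing, with $\chi(0)=0$ and with $\chi'$ and $\chi'''$ bounded. Suppose that
$$D(s):=\int_0^\infty[2\chi'(s)-\chi'(s-t)-\chi'(s+t)]\,t^{1-2\sigma}dt\ge0\quad\forall s.\tag{6}$$
Then $\langle v,\chi(v)\rangle\ge0$ for all $v\in H$. ■

**Proof.** By continuity we may take $v\in C_c^\infty$. We have
$$(1+|\omega|^2)^\sigma=|\omega|^{2\sigma}+\sigma\int_0^1(t+|\omega|^2)^{\sigma-1}dt,$$
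so by (M) it suffices to treat the symbol $|\omega|^{2\sigma}$. This is a positive multiple of the average of $|\omega\cdot e|^{2\sigma}$ over unit vectors $e$. By integrating over lines parallel to $e$, we reduce to $v\in C_c^\infty(\mathbb R)$.

Write $\Delta_hv(x)=v(x+h)-v(x)$. The symbol $|\omega|^{2\sigma}$ is a positive multiple of $\int_0^\infty(h^2\omega^2-2+2\cos h\omega)\,h^{-1-2\sigma}dh$. So we must show
$$\int_0^\infty I(h)\,h^{-1-2\sigma}dh\ge0,\qquad I(h)=\int[h^2\chi'(v)\,v'^2-\Delta_hv\cdot\Delta_h\chi(v)]\,dx .$$

For levels $s_1<s_2$, let $N_h(s_1,s_2)$ be the measure of the set of $x$ for which both levels lie strictly between $v(x)$ and $v(x+h)$. For $p<q$,
$$(q-p)(\chi(q)-\chi(p))=\iint_{p<s_1<s_2<q}[\chi'(s_1)+\chi'(s_2)]\,ds_1ds_2 .$$
Therefore
$$\int\Delta_hv\cdot\Delta_h\chi(v)\,dx=\iint_{s_1<s_2}[\chi'(s_1)+\chi'(s_2)]\,N_h(s_1,s_2)\,ds_1ds_2.\tag{7}$$

Call a bounded component $J$ of $\{s_1<v<s_2\}$ a *crossing* if $v$ equals $s_1$ at one end and $s_2$ at the other. If $x$ is counted in $N_h$, then $[x,x+h]$ contains a crossing. For a given $J$, this happens on a set of $x$ of measure $(h-|J|)_+$. Since $\int_J|v'|\ge s_2-s_1$, we obtain
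$$N_h(s_1,s_2)\le\sum_J(h-|J|)_+\le\int_{\{s_1<v<s_2\}}\Big(\frac{h|v'|}{s_2-s_1}-1\Big)_+dx.\tag{8}$$

Insert (8) into (7) and substitute $s_1=v(x)-t_1$, $s_2=v(x)+t_2$. The weight
$$W=\Big(\frac{h|v'(x)|}{t_1+t_2}-1\Big)_+$$
is symmetric in $t_1,t_2>0$, and $\iint W\,dt_1dt_2=h^2v'^2/2$. Hence
$$I(h)\ge\int\!\!\iint[2\chi'(v)-\chi'(v-t_1)-\chi'(v+t_1)]\,W\,dt_1dt_2\,dx .$$
Integrate against $h^{-1-2\sigma}dh$, and then in $t_2$. The bracket is $O(\min(1,t_1^2))$, so the integrals converge absolutely. The result is
$$\int_0^\infty I(h)\,h^{-1-2\sigma}dh\ge\frac1{2\sigma(2\sigma-1)^2}\int|v'|^{2\sigma}D(v)\,dx\ge0.\qquad■$$

We can now prove the upper bound in Theorem 3(b). Put $\kappa=2\sigma-2\in(0,1)$ and
$$\chi(s)=2^{-\kappa}\big[\operatorname{sign}(s-1)|s-1|^\kappa+\operatorname{sign}(s+1)|s+1|^\kappa\big].$$
Let $\chi_n$ be its convolution with an even, nonnegative mollifier supported in $[-1/n,1/n]$. Then $\chi_n$ is an odd increasing diffeomorphism of $\mathbb R$, and its derivatives are bounded.

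The operator applied to $\chi'$ in (6) is a positive multiple of $(-d^2/ds^2)^{\kappa/2}$. Its fundamental solution is a positive multiple of the Riesz kernel $|s|^{\kappa-1}$. So for $\chi_n$ the function $D$ is a positive multiple of the sum of two translates of the mollifier, and (6) holds.

Let $\psi_n=\chi_n^{-1}$. Given $w$ and $\beta$, put $c=\psi_n(-\beta)$ and $v=\psi_n(w-\beta)-c\in H$. Then $w=\chi_n(v+c)-\chi_n(c)$. Condition (6) is invariant under translation, so Lemma 3 gives $\langle w,v\rangle\ge0$. Thus $\psi_n$ is admissible. Passing to the limit in Lemma 2 gives
$$\Pi_K(\tau)\le1-\psi(a)/\psi(b),\qquad\psi=\chi^{-1}.$$
For $\eta=2(\tau/2)^{1/\kappa}$ we have $\chi(1-\eta)\le a$, $\chi(1)=1$ and $\chi(1+\eta)\ge b$. Hence $\psi(b)\ge1$ and $\Pi_K(\tau)\le\psi(b)-\psi(a)\le2\eta$, as claimed.

## 5 Proof of the Lower Bounds.

The construction is a lever. We place the data on three nearby parallel layers. The tolerance allows $g$ to be held near $a$ on the middle layer and near $b$ on an outer one, and this drives $g$ below zero on the third.

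Fix $r\in(0,1/2)$. The label is independent of $x$ and equals $-1$ with probability $r$. If $x$ has law $\mu$, then
$$B=\frac{r\delta}{1-r},\qquad R(g)-R^\star=\delta\,\mu(g<0).$$

A *lever* consists of:

- a tolerance $\tau_0\in(0,\tau)$, with $a_0=1-\tau_0/2$ and $b_0=1+\tau_0/2$;
- offsets $\xi_1<\xi_2<\xi_3$;
- values $u_1\in(-a_0,0)$, $u_2=a_0$, $u_3=b_0$;
- charges $c_1,c_3>0$ and $c_2=-c_1-c_3$, with $|c_2|<B$.

Write $x=(x^1,x')$. A *flat measure* is
$$\nu=N^{-1}\sum_{j=1}^n\delta_{z_j}\otimes1_{Q_j}dx',\qquad N=\sum_j|Q_j|,$$
where the $\delta_{z_j}$ are point masses at distinct points of $(0,1)$ and the $Q_j\subset[0,1]^{d-1}$ are cubes. For $d=1$ it is the uniform measure on the $z_j$. Flat measures are weakly dense among probability measures on $[0,1]^d$.

Given $\nu$ and $\varepsilon>0$, let $v_\ell(x)=v(x^1+\varepsilon\xi_\ell,x')$, and let $\|\cdot\|_1$ be the norm of $L^1(\nu)$. Define $h\in H$ by
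$$\langle v,h\rangle=\sum_\ell c_\ell\int v_\ell\,d\nu .$$
The lever is *realizable* if, for every flat $\nu$, there are sequences $\varepsilon=\varepsilon_m\to0$, $U=U^{(m)}\in H$ and $\beta_m\in\mathbb R$ such that:

(i) $\|U_\ell-\beta_m-u_\ell\|_1\to0$ for $\ell=1,2,3$;

(ii) $\lambda\|U-h/\lambda\|^2\to0$;

(iii) for some fixed $p_1=1,p_2,p_3$ with zero sum, $\|\sum_\ell p_\ell v_\ell\|_1\le O(\sqrt\lambda)\,\|v\|$ uniformly in $v\in H$.

**Lemma 4.** If a lever is realizable, then for a residual set of probability measures $\mu$ on $[0,1]^d$, in the weak topology, $\limsup_m\mathcal E_m\ge c_1$ almost surely. ■

**Proof.** We first let the distribution depend on $m$. Since $|c_2|(1/\delta+1/r)=|c_2|/B<1$, there is a probability vector with
$$q_1=c_1/\delta,\qquad q_2>|c_2|/r,\qquad q_3>c_3/\delta .$$
Fix a flat $\nu$. Let $\mu_m$ give mass $q_\ell$ to *layer* $\ell$, the translate of $\nu$ by $\varepsilon\xi_\ell$ in the first coordinate. Then $\mu_m\to\nu$. Assign margins $M_1=M_2=a_0$ and $M_3=b_0$ to the layers, and write $M(x)$ for the margin at $x$.

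On a sample from $\mu_m$, let $g=w-\beta$ minimize
$$\frac\lambda2\|w\|^2+\frac1m\sum_i(M(x_i)-y_ig(x_i))_+ .$$
The dual of this problem has the same feasible set as before, and its KKT conditions imply (1) with $a_0,b_0$. So $g$ is $\tau_0$-optimal for the original problem.

Let $L(g)=E(M(x)-yg(x))_+$ and $V=U-\beta_m$. Apply Lemma 1 to $g$, and apply (i) and the law of large numbers to $V$. With errors tending to zero in probability,
$$\frac\lambda2\|w\|^2+L(g)\le\frac\lambda2\|U\|^2+L(V)+o(1).\tag{9}$$

For real $t$,
$$(1-r)(M-t)_++r(M+t)_+\ge2rM+\max\{\delta(M-t),\,r(t-M)\},$$
with equality if $t\ge-M$. We have $c_1=\delta q_1$, and $-rq_\ell<c_\ell<\delta q_\ell$ for $\ell=2,3$. Hence, for some fixed $\eta>0$ and $L_0=\sum_\ell(2rq_\ell+c_\ell)M_\ell$,
$$L(g)\ge L_0-\langle w,h\rangle+\eta\sum_{\ell=2,3}\|g_\ell-u_\ell\|_1 .$$
The pointwise inequalities used here are equalities at the values $u_\ell$. So (i) gives $L(V)=L_0-\langle U,h\rangle+o(1)$. Completing squares in (9) and using (ii),
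$$\frac\lambda2\|w-h/\lambda\|^2+\eta\sum_{\ell=2,3}\|g_\ell-u_\ell\|_1\le\frac\lambda2\|U-h/\lambda\|^2+o(1)=o(1).$$
In particular $\sqrt\lambda\,\|w-U\|\to0$. Condition (iii), applied to $w-U$, now controls the first layer as well. Thus, in probability,
$$\|g_\ell-u_\ell\|_1\to0\quad(\ell=1,2,3),\qquad\delta\,\mu_m(g<0)\to c_1.\tag{10}$$

Next we pass to a fixed distribution. Let $O_k$ be the set of $\mu$ for which there is an $m\ge k$ with the following property: with probability greater than $1-2^{-k}$, some feasible $\alpha$ and some $\beta$ satisfy (1) with strict conclusions and give $\delta\mu(g<0)>c_1-1/k$.

By (10) and $\tau_0<\tau$, $O_k$ is dense. It is also open. Indeed, for fixed labels, $\alpha$ and $\beta$, the stated conditions are open in $(x_1,\dots,x_m,\mu)$. By the portmanteau theorem, the probability that they can be met is therefore lower semicontinuous in $\mu$.

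The set $\bigcap_kO_k$ is residual, and it is nonempty by Baire's theorem. For each of its members the Borel–Cantelli lemma gives the claim. ■

It remains to construct levers. For a radial kernel, take the Fourier transform in $x'$ and apply the Cauchy–Schwarz inequality in $\omega_1$. Since $S(|\omega|)\le S(|\omega_1|)$, this gives
$$\Big\|\sum_\ell p_\ell v_\ell\Big\|_1^2\le A_\nu\,\varrho(\varepsilon)\,\|v\|^2,\qquad\varrho(\varepsilon)=\int_{\mathbb R}\Big|\sum_\ell p_\ell e^{i\varepsilon t\xi_\ell}\Big|^2S(|t|)\,dt,\tag{11}$$
where $A_\nu$ depends only on $\nu$.

**Proof of Theorem 2.** Take $\xi_\ell=u_\ell$, and take $c$ to be a positive multiple of
$$(\tau_0,\ u_1-b_0,\ a_0-u_1).$$
Then $\sum c_\ell=\sum c_\ell\xi_\ell=0$. With $p_\ell=c_\ell/c_1$, the exponential sum in (11) is $O(\min(1,\varepsilon^2t^2))$. Also $\|h\|^2=O(\varrho(\varepsilon))$ by (11). So the lever is realizable if we can arrange (i) together with
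$$\varrho(\varepsilon)=o(\lambda),\qquad\lambda\|U\|^2\to0.\tag{12}$$
We use $\beta_m=0$ and $U=F/\varepsilon$, where
$$F(x)=f(x^1)\varphi(x'),\qquad f(z_j)=0,\qquad f'(z_j)=1 .$$
For fixed $F$, $U_\ell\to u_\ell\varphi$ uniformly on the support of $\nu$. If $d=1$, omit $\varphi$.

Suppose $\int t^2S<\infty$. By dominated convergence, $\varrho(\varepsilon)=o(\varepsilon^2)$. Let $\varepsilon^2/\lambda\to\infty$ so slowly that $\varepsilon\to0$ and $\varrho(\varepsilon)=o(\lambda)$. Take $f$ to be a suitable polynomial times a band-limited Schwartz function with no zero in $[0,1]$. Take $\varphi$ band-limited and Schwartz. Then $F\in H$ and (12) holds. By dilation, let $\varphi\to1$ on the unit cube slowly enough to preserve (12). This gives (i).

Suppose instead that $\sigma=3/2$. Then $\varrho(\varepsilon)=O(\varepsilon^2)$. The functional $f\mapsto f'(0)$ is unbounded on $H^{3/2}(\mathbb R)$, since $\int t^2(1+t^2)^{-3/2}dt=\infty$. By taking odd parts and multiplying by a fixed even cutoff, we get smooth functions supported near 0, with value 0 and derivative 1 there, whose norms tend to zero.

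Sum their translates to the points $z_j$, and fix $\varphi\in C_c^\infty$ equal to 1 on the unit cube. This gives functions $F_k$ of the required form with $\|F_k\|\to0$. Take $F=F_k$ and $\varepsilon^2=\lambda\|F_k\|$, where $k=k(m)\to\infty$ slowly enough for (i) to hold. Then (12) holds too.

In both cases $c_1=|c_2|\,\tau_0/(b_0-u_1)$. Let $|c_2|\to B$, $\tau_0\to\tau$ and $u_1\to0$ along a sequence, and intersect the residual sets given by Lemma 4. We obtain $\limsup\mathcal E_m\ge B\tau/b$, which matches Theorem 1. ■

**Proof of the lower bound in Theorem 3(b).** Put $\gamma=2\sigma-1\in(1,2)$ and $s=(\tau/12)^{1/(\gamma-1)}$. Take
$$(\xi_1,\xi_2,\xi_3)=(-1,0,s),\qquad c\ \text{ a positive multiple of }\ (s/4,\,-1-s/4,\,1).$$
Let $u(\xi)=-\sum_\ell c_\ell|\xi-\xi_\ell|^\gamma$ and $\Gamma=(1+s)^\gamma-1-s^\gamma$. Then $5s/6\le\Gamma\le2s$. Up to a common positive factor,
$$u(\xi_3)-u(\xi_2)=2s^\gamma-s\Gamma/4\in(0,s\tau/6],\qquad u(\xi_2)-u(\xi_1)=\Gamma-s/2\ge s/3 .$$
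The ratio of these differences lies in $(0,\tau/2]$. It therefore equals $2\tau_0/(3a_0)$ for some $\tau_0\in(0,3\tau/4]$. Set $u_1=-a_0/2$. Then an increasing affine function maps each $u(\xi_\ell)$ to $u_\ell$.

Let $\varepsilon^\gamma=AN\lambda$, with $A>0$ to be chosen. For $p=(1,-1,0)$ we have $\varrho(\varepsilon)=O(\varepsilon^\gamma)$, so (11) gives (iii).

Put $\hat c(t)=\sum_\ell c_\ell e^{-it\xi_\ell}$, so that $\hat h(\omega)=S(|\omega|)\,\hat c(\varepsilon\omega_1)\,\hat\nu(\omega)$. Since $\hat c(0)=0$, the function $|t|^{-2\sigma}|\hat c(t)|^2$ is integrable. Let $\zeta$ be smooth and even, with values in $[0,1]$ and compact support in $\mathbb R\setminus\{0\}$. Define $\hat U=\zeta(\varepsilon\omega_1)\hat h/\lambda$. As $|\hat\nu|$ is bounded by a square integrable function of $\omega'$,
$$\lambda\|U-h/\lambda\|^2\le O(1)\int(1-\zeta(t))^2\,|t|^{-2\sigma}|\hat c(t)|^2dt,\tag{13}$$
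with a constant independent of $\zeta$ and $m$.

The Fourier transform of $x'\mapsto U(z_j+\varepsilon\xi,x')$ is
$$\frac A{2\pi}\sum_k\widehat{1_{Q_k}}(\omega')\int\frac{e^{it(z_j-z_k)/\varepsilon}\,e^{it\xi}\,\zeta(t)\,\hat c(t)}{(t^2+\varepsilon^2+\varepsilon^2|\omega'|^2)^\sigma}\,dt .$$
As $\varepsilon\to0$, the terms with $k\ne j$ vanish by the Riemann–Lebesgue lemma. By dominated convergence, $U(z_j+\varepsilon\xi,\cdot)\to u_\zeta(\xi)1_{Q_j}$ in $L^2$, where
$$u_\zeta(\xi)=\frac A{2\pi}\int e^{it\xi}\,\zeta(t)\,\hat c(t)\,|t|^{-2\sigma}dt .$$

The integral $\int(1-\cos t\xi)\,|t|^{-2\sigma}dt$ is a positive multiple of $|\xi|^\gamma$. So, as $\zeta\uparrow1$, the differences $u_\zeta(\xi_\ell)-u_\zeta(\xi_2)$ tend to a fixed positive multiple of $A\,(u(\xi_\ell)-u(\xi_2))$. Choose $A$ so that these limits are $u_\ell-u_2$. Now let $\zeta\uparrow1$ slowly with $m$, and set $\beta_m=u_\zeta(\xi_2)-u_2$. Then (i) holds, and (13) gives (ii).

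Finally, $c_1=|c_2|\,s/(4+s)$, which exceeds $Bs/5$ when $|c_2|$ is close to $B$. Lemma 4 completes the proof. ■

## 6 Extensions.

So far the lower bounds have used the freedom of GSMO to start anywhere. For moderate tolerances, the freedom to choose pairs is enough.

**Theorem 4.** Suppose $\tau\le2/3$ and $mC_m^2\to0$. Then Theorems 2 and 3 remain true when $\mathcal E_m$ ranges only over outputs of GSMO runs started at $\alpha=0$. ■

**Proof.** Take the $\tau_0$-optimal $g=w-\beta$ from the proof of Lemma 4, with dual vector $\alpha$. We use two standard devices: pipage rounding (Ageev and Sviridenko, 2004) and a Steinitz-type ordering of vectors.

While two coordinates of $\alpha$ lie in $(0,C)$, move them along the equality constraint to a random endpoint of their feasible segment, with mean displacement zero. The constraint prevents a single interior coordinate from remaining. There are at most $m$ moves, and each changes $w$ by at most $2k_0C$. Hence some outcome $\tilde\alpha\in\{0,C\}^m$ has
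$$\|\tilde w-w\|\le2k_0C\sqrt m=o(1).$$
Coordinates already at a bound are unchanged. So, for large $m$, $\tilde w-\beta$ satisfies (1) with strict conclusions, and it still satisfies (10).

Call $i$ *raised* if $\tilde\alpha_i=C$. There are equally many raised positive and raised negative examples. By (10) and Lemma 1(b), with probability tending to one, the set $\{g<0\}$ contains $((1-r)q_1+o(1))m$ positive examples and $(rq_1+o(1))m$ negative ones. These positive examples are all raised.

Match each raised negative example in $\{g<0\}$ to a positive one in that set, and match the remaining raised examples arbitrarily. Raised examples satisfy $y_ig(x_i)\le b_0$. So every matched pair, with $y_i=1$ and $y_j=-1$, has
$$g(x_i)-g(x_j)\le b_0 .$$

The vectors $C(K(x_i,\cdot)-K(x_j,\cdot))$ of the $n$ matched pairs sum to $\tilde w$. Subtract $\tilde w/n$ from each. The centered vectors sum to zero, so they can be ordered with each one having nonpositive inner product with the sum of its predecessors. In this order, the sum $w_k$ of the first $k$ original vectors satisfies
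$$\|w_k-(k/n)\tilde w\|\le4k_0C\sqrt m=o(1).$$

Let GSMO select the pairs in this order. The violation of the next pair $(i,j)$ is
$$2-w_k(x_i)+w_k(x_j)\ge2-b_0-o(1)>\tau,$$
because $b_0<1+\tau/2\le2-\tau$. The unconstrained step is at least $\tau/(4k_0^2)>C$, so both variables move from 0 to $C$. The run therefore reaches $\tilde\alpha$ and stops there.

All the inequalities needed for this run are strict, so they survive small changes of the sample points. The Baire argument of Lemma 4 now applies unchanged. ■

## 7 Conclusion.

A fixed stopping tolerance raises the limiting risk of GSMO by a factor of at most $1+\tau$. We have found the exact worst case for the Gaussian kernel and for Matérn kernels of order at least $3/2$, and shown that nothing is lost at order at most 1. Between these orders we have found the exponent of $\tau$, but not the best constant. The lower bounds use irregular input distributions, subsequences of sample sizes and unfavorable choices of pairs. They describe what the stopping condition guarantees, and a particular selection rule may do better.
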